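# Gaussian approximation of frequencies of rare events: the best rate, up to logarithms, for each VC class and each distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least error with which the empirical process of an independent sample, indexed by a Vapnik–Chervonenkis class of sets, can be coupled with a Gaussian process over the first $n$ sample sizes. For every such class and every distribution, this error equals the bias of an optimal linear smoother, up to logarithmic factors in the effective sample size and constants depending on the VC dimension. Examples show that the discrepancy of the sample can be polynomially smaller than this error, and its hereditary discrepancy polynomially larger.

## 1. Introduction

Let $X_1,X_2,\ldots$ be independent with law $\mu$ on $\mathbb R^d$, and write $\mu_n$ for the empirical measure of the first $n$ of them. Let $\mathcal A$ be a class of Borel sets of Vapnik–Chervonenkis (VC) dimension at most $V$, all contained in a Borel set $\mathbb A$ with
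$$p:=\mu(\mathbb A)>0 .$$
We have small $p$ in mind, but $p=1$ is allowed. Following Goix et al. (2015), Lhaut, Sabourin and Segers (2022) bound $\sup_{A\in\mathcal A}|\mu_n(A)-\mu(A)|$ in terms of the *effective sample size* $np$. Such bounds see $\mu$ only through $p$. The actual fluctuations are those of a Gaussian process that depends on the whole distribution, and we ask how accurate that description is.

Put $S_n(A):=n(\mu_n(A)-\mu(A))$. Let $G$ be the *Kiefer process*, the centred Gaussian process with
$$\operatorname E[G(u,A)G(u',A')]=\min(u,u')\,\big(\mu(A\cap A')-\mu(A)\mu(A')\big),$$
and write $G_n:=G(n,\cdot)$. A *coupling* is a construction of the sample and of $G$ on one probability space. With $\|\cdot\|_{\mathcal A}$ the supremum norm over $\mathcal A$, the least error of strong approximation is
$$\Delta_n:=\inf\Big\{r\ge0:\ \text{some coupling has }\operatorname P\Big(\max_{m\le n}\|S_m-G_m\|_{\mathcal A}\le r\Big)\ge\tfrac12\Big\}.$$
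We define $\Delta_n'$ in the same way with only $m=n$.

Our goal is to compute $\Delta_n$ for *each* pair $(\mathcal A,\mu)$. The answer comes from a smoothing problem. Replace every point $x$ by a signed density $h(x,\cdot)$ subject to $\int h(x,y)^2\mu(dy)\le t$. For instance, the uniform density on a set $B$ qualifies when $t\mu(B)\ge1$. This replacement creates the bias
$$e_A(x):=\mathbf 1_A(x)-\int_Ah(x,y)\,\mu(dy).$$
Let $\rho(t)$ be the infimum of the numbers $r\ge1$ for which $h$ can be chosen so that, for every $A\in\mathcal A$,
$$|e_A|\le r\quad\mu\text{-a.e.}\qquad\text{and}\qquad t\int e_A^2\,d\mu\le r^2 .$$
This is a convex problem that involves no sampling. With $\bar\rho_n:=\sup_{0<t\le n}\rho(t)$, we prove that
$$\frac{c\,\bar\rho_n}{\sqrt{\log(3+np)}}\ \le\ 1+\Delta_n\ \le\ C\,\bar\rho_n\log^4(3+np),\tag{1.1}$$
where $c$ and $C$ depend only on $V$. Nothing is assumed about $\mu$.

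For half-lines, Komlós, Major and Tusnády (1975) obtained $\Delta_n'=O(\log n)$ and $\Delta_n=O(\log^2n)$. The general theory began with Dudley and Philipp (1983). For arbitrary VC classes and distributions, Berthet and Mason (2006, Proposition 1) bound $\Delta_n'$ by $n^{1/2-1/(2+10V)}$ times a power of $\log n$; see Cattaneo, Masini and Underwood (2026) for recent bounds of Yurinskii type. Dyadic constructions do better when the class is well approximated on a tree of partitions (Massart, 1989; Koltchinskii, 1994; Rio, 1994; Cattaneo and Yu, 2024). For balls and the uniform distribution in dimension $d\ge2$, they give the exponent $1/2-1/(2d)$, which Beck (1985) showed to be optimal by a discrepancy argument. Matching bounds are also known for some classes of smooth functions (arXiv:2612.19842).

These results concern particular families or a worst case. We know of no earlier two-sided bound for an arbitrary pair $(\mathcal A,\mu)$. Where the classical constructions are sharp, they lose fewer logarithms than (1.1). We make no attempt to optimize the logarithms or to evaluate the constants.

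Section 2 states the main theorem. Section 3 turns any coupling into a smoother, by regressing the coupling error on one observation. Section 4 turns smoothers into a coupling. Section 5 computes $\rho$ in examples and shows that, for a given distribution, discrepancy does not give the rate.

**Remark 1.1 (Conventions).** We take $\mathcal A$ countable, which covers pointwise measurable classes. All random elements then take values in Polish spaces, so couplings can be glued and extended by conditional distributions. Sets are identified with their indicators. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $V$.

## 2. Smoothers for rare events

It is convenient to merge $t$ and $\mu$ into one intensity measure. For a finite measure $\lambda$ on a Euclidean space, put
$$\|g\|_\lambda:=\max\{\|g\|_{L^2(\lambda)},\|g\|_{L^\infty(\lambda)}\}.$$
A *$\lambda$-smoother* is a linear map $T:L^2(\lambda)\to L^\infty(\lambda)$ of norm at most $1$. For a class $\mathcal F$ of functions bounded by $1$, let
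$$\varrho(\mathcal F,\lambda):=\max\Big\{1,\ \inf_T\sup_{f\in\mathcal F}\|f-Tf\|_\lambda\Big\},$$
the infimum being over $\lambda$-smoothers. Testing against a countable dense set of coefficient vectors shows that, for any orthonormal family $(u_j)$ in $L^2(\lambda)$,
$$\sum_j(Tu_j)^2\le1\qquad\lambda\text{-a.e.}\tag{2.1}$$
Thus smoothers are given by kernels, and $\rho(t)=\varrho(\mathcal A,t\mu)$.

The first lemma contains the counterpart of the conditioning trick of Lhaut et al. (2022, Lemma 2.1). Write $\mu_{\mathbb A}:=\mu(\cdot\mid\mathbb A)$.

**Lemma 2.1.**

(i) *If $\lambda\le\lambda'\le a\lambda$, then $\varrho(\mathcal F,\lambda')\le\sqrt a\,\varrho(\mathcal F,\lambda)$.*

(ii) *For all $t>0$, we have $\rho(t)=\varrho(\mathcal A,tp\,\mu_{\mathbb A})\le\max\{1,\sqrt{tp}\}$.*

*Proof.* (i) A $\lambda$-smoother is a $\lambda'$-smoother, and $\|g\|_{\lambda'}\le\sqrt a\|g\|_\lambda$.

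(ii) Replacing $T$ by $f\mapsto\mathbf 1_{\mathbb A}T(\mathbf 1_{\mathbb A}f)$ increases neither its norm nor its error on $\mathcal A$. So only the restriction of $t\mu$ to $\mathbb A$ matters, and this restriction is $tp\,\mu_{\mathbb A}$. For the inequality, take $T=0$. ∎

**Theorem 2.2.** *Let $\mathcal A$ be a countable class of Borel sets of VC dimension at most $V$, contained in a set of $\mu$-probability $p>0$. For every $n\ge1$, with $L:=\log(3+np)$,*
$$cL^{-1/2}\bar\rho_n\ \le\ 1+\max_{m\le n}\Delta_m'\ \le\ 1+\Delta_n\ \le\ CL^4\bar\rho_n .$$

The middle inequality is trivial. The outer ones are proved in Sections 3 and 4. In particular, coupling all sample sizes up to $n$ at once is no harder, up to logarithms, than coupling the worst one of them. The theorem also identifies the exponent in the strong invariance principle.

**Corollary 2.3.** *In the setting of Theorem 2.2, let $\gamma^*:=\limsup_n\log\bar\rho_n/\log n$.*

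(i) *There is a coupling such that $\|S_n-G_n\|_{\mathcal A}=O(\bar\rho_n\log^5n)$ almost surely.*

(ii) *If $0\le\gamma<\gamma^*$, then no coupling satisfies $\|S_n-G_n\|_{\mathcal A}=O_{\operatorname P}(n^\gamma)$, even if it may depend on $n$.*

*Proof.* For (i), apply Theorem 4.3 below independently to the blocks $(2^j,2^{j+1}]$, $j\ge1$, with $\delta=2^{-j}$. By the Borel–Cantelli lemma, the error of block $j$ is eventually $O(j^4\bar\rho_{2^j})$. Now sum over the blocks. For (ii), such couplings would give $\Delta'_m=O(m^\gamma)$, hence $\bar\rho_n=O(n^\gamma\sqrt{\log n})$. ∎

We use two combinatorial facts. First, by Haussler (1995) applied to $\mu_{\mathbb A}$, for each $\varepsilon\in(0,1]$ there are a subclass $\mathcal A_0\subseteq\mathcal A$ and a map $\pi:\mathcal A\to\mathcal A_0$ with
$$|\mathcal A_0|\le C\varepsilon^{-V},\qquad\mu(A\triangle\pi A)\le\varepsilon p\quad\text{for all }A\in\mathcal A.\tag{2.2}$$
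Second, the dual class has VC dimension less than $2^{V+1}$ (Assouad, 1983). By Sauer's lemma, any $N$ members of $\mathcal A$ therefore cut $\mathbb A$ into at most $(N+1)^{2^{V+1}}$ cells.

## 3. From a coupling to a smoother

Conditioning on one observation adds a point mass to $S_m$. The same conditioning can shift a Gaussian process only by a square-integrable density, whose norm is controlled by the information the observation carries. The difference between the two shifts has to appear in the coupling error.

**Theorem 3.1.** *In the setting of Theorem 2.2, there is a constant $C_0\ge1$ depending only on $V$ such that, with $b:=C_0L$,*
$$\rho(bm)\le C\sqrt L\,(1+\Delta'_m)\qquad\text{for all }1\le m\le n .$$

*Proof of Theorem 3.1.* Take a coupling and an event $\Omega_0$ of probability at least $1/2$ on which $\|S_m-G_m\|_{\mathcal A}\le r$. Choose $\mathcal A_0$ as in (2.2) with $\varepsilon=(3+np)^{-3}$. It cuts $\mathbb A$ into $M$ cells of positive measure, and $\log(1+M)\le CL$.

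Let $H\subseteq L^2(\mu)$ be spanned by the indicators of the cells. Extend $S_m$ and $G_m$ to centred linear processes on $H$, with $G_m$ Gaussian and $\operatorname{Var}G_m(f)=m\operatorname{Var}f(X_1)$. Put $D:=S_m-G_m$. For a cell $a$, let
$$w_a:=\frac{\mu_m(a)}{\mu(a)},\qquad\beta_a:=\operatorname E[\mathbf 1_{\Omega_0}w_a].$$

*Step 1: Bessel's inequality.* For every square-integrable random variable $\xi$,
$$\sum_am\mu(a)\operatorname{Cov}(\xi,w_a)^2\le\operatorname{Var}\xi.\tag{3.1}$$
Indeed, let $g:=\sum_a\operatorname{Cov}(\xi,w_a)\mathbf 1_a$. The left side of (3.1) equals both $\operatorname{Cov}(\xi,S_m(g))$ and $m\int g^2d\mu$, and the latter is at least $\operatorname{Var}S_m(g)$. The Cauchy–Schwarz inequality gives (3.1).

Call a cell *good* if $\beta_a\ge1/4$ and $m\mu(a)\ge1/M$. By (3.1) with $\xi=\mathbf 1_{\Omega_0}$, the other cells have total $m\mu$-measure at most $4+1=5$.

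*Step 2: the smoother and its bias.* For $f\in H$, define on each good c$a$
$$Tf(a):=f(a)-\frac{\operatorname{Cov}(D(f)\mathbf 1_{\Omega_0},\,w_a)}{\beta_a},$$
and set $Tf:=0$ elsewhere. This is linear in $f$. Extend $T$ to $L^2(\mu)$ by first projecting orthogonally onto $H$.

If $A\in\mathcal A_0$, then $|D(A)\mathbf 1_{\Omega_0}|\le r$. On the good cells, $\mathbf 1_A-T\mathbf 1_A$ is therefore bounded by $r+r/\beta_a\le5r$. By (3.1), its $L^2(m\mu)$-norm there is at most $4r$. Adding the other cells,
$$\|\mathbf 1_A-T\mathbf 1_A\|_{m\mu}\le5r+\sqrt5\qquad(A\in\mathcal A_0).\tag{3.2}$$

*Step 3: the norm of $T$.* Let $f\in H$, let $\sigma:=\|f\|_{L^2(m\mu)}$, and let $a$ be good. Then
$$\beta_aTf(a)=\Big(\beta_af(a)-\operatorname E[S_m(f)\mathbf 1_{\Omega_0}w_a]\Big)+\operatorname E[G_m(f)\mathbf 1_{\Omega_0}w_a]+\operatorname E[D(f)\mathbf 1_{\Omega_0}].\tag{3.3}$$
The last term is at most $2\sigma$ in absolute value.

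For the first term, let $S^{(i)}(f)$ be $S_m(f)$ without its $i$th summand. Since $\operatorname E[\xi w_a]=m^{-1}\sum_i\operatorname E[\xi\mid X_i\in a]$,
$$\operatorname E[S_m(f)\mathbf 1_{\Omega_0}w_a]=\beta_a\Big(f(a)-\int f\,d\mu\Big)+\frac1m\sum_{i=1}^m\operatorname E\big[S^{(i)}(f)\mathbf 1_{\Omega_0}\,\big|\,X_i\in a\big].$$
As $S^{(i)}(f)$ is independent of $X_i$, each conditional expectation is at most $\sigma$ in absolute value. So the first term of (3.3) is bounded by $\beta_a\sigma+\sigma$.

For the middle term, let $Z$ be standard normal and let $w\ge0$ have mean $1$. Jensen's inequality gives, for every real $s$,
$$s\operatorname E[Zw]\le s^2/2+\operatorname E[w\log w]\le s^2/2+\log\operatorname E[w^2],$$
so that $|\operatorname E[Zw]|\le\sqrt{2\log\operatorname E[w^2]}$. We apply this with $w=\mathbf 1_{\Omega_0}w_a/\beta_a$, noting that $\operatorname E[w_a^2]\le1+1/(m\mu(a))\le1+M$. Altogether,
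$$|Tf(a)|\le\Big(13+\sqrt{2\log(16(1+M))}\Big)\sigma\le\sqrt b\,\sigma$$
for a suitable $C_0$. Thus $T$ is a $bm\mu$-smoother.

*Step 4: the whole class.* For $A\in\mathcal A$, the function $g:=\mathbf 1_A-\mathbf 1_{\pi A}$ satisfies $|g|\le1$ and $\|g\|_{L^2(m\mu)}\le1/(3+np)$. Hence $|Tg|\le\sqrt b\,\mathbf 1_{\mathbb A}/(3+np)$, and $\|g-Tg\|_{m\mu}\le C$. Combining this with (3.2) and $\|\cdot\|_{bm\mu}\le\sqrt b\,\|\cdot\|_{m\mu}$ gives $\rho(bm)\le C\sqrt L(1+r)$. Finally, let $r\downarrow\Delta_m'$. ∎

*Proof of the first inequality of Theorem 2.2.* Let $t\le n$. If $t\le b$, then $\rho(t)\le\sqrt b$ by Lemma 2.1(ii). Otherwise put $m:=\lfloor t/b\rfloor$. Then $\rho(t)\le\sqrt2\,\rho(bm)$ by Lemma 2.1(i), and Theorem 3.1 applies. ∎

## 4. From smoothers to a coupling

We first need smoothers that are also bounded on $L^2$, and we need to add the total count to the class. Both cost only constants. The proof is in Appendix A.

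**Lemma 4.1.** *Let $\mathcal F$ be a class of functions bounded by $1$.*

(i) *If $\varrho(\mathcal F,\lambda)<r$, there is a linear map $T$, of norm at most $2$ from $L^2(\lambda)$ to both $L^\infty(\lambda)$ and $L^2(\lambda)$, such that $\|f-Tf\|_\lambda\le2r$ for all $f\in\mathcal F$.*

(ii) *If $|g|\le1$, then $\varrho(\mathcal F\cup\{g\},25\lambda)\le20\,\varrho(\mathcal F,\lambda)$.*

We construct the coupling for a Poisson process. Let $\tilde\Pi_\lambda$ be a compensated Poisson random measure and $W_\lambda$ a Gaussian white noise, both with intensity $\lambda$. For a finite class $\mathcal F$, we view them as random vectors in $\mathbb R^{\mathcal F}$. Let $d_q$ be the Wasserstein distance of order $q$ between the laws of such vectors, for the maximum norm. It is a metric, and it does not increase when the same independent vector is added to both arguments.

**Proposition 4.2.** *Let $\nu$ be a finite measure and $J\ge1$ an integer. Let $\mathcal F$ be a finite class of functions with $|f|\le1$ and $\int f^2d\nu\le2^J$. Suppose that $\varrho(\mathcal F,s\nu)<r$ for all $s\in(0,1]$. Then, for $q\ge\max\{2,\log|\mathcal F|\}$,*
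$$d_q(\tilde\Pi_\nu,W_\nu)\le CqJ^2r,$$
*where $C$ is an absolute constant.*

The proof bounds a transport distance by the velocity along an interpolation. This method goes back to Otto and Villani (2000), and was applied to the central limit theorem by Ledoux, Nourdin and Peccati (2015), Bonis (2020) and Fang and Koike (2023). As in Zhai (2018), the part that is already Gaussian absorbs the next part. The additional step here is to split the third-order term along a sequence of smoothers.

*Proof of Proposition 4.2.* Write $\|\cdot\|_q$ for the $L^q$-norm of a random variable. We use the standard moment bounds
$$\Big\|\max_f|U_f|\Big\|_q\le e\max_f\|U_f\|_q,\qquad\|W_\lambda(g)\|_q+\|\tilde\Pi_\lambda(g)\|_q\le C\big(\sqrt q\,\|g\|_{L^2(\lambda)}+q\|g\|_\infty\big).\tag{4.1}$$

*Step 1: doubling the Gaussian part.* Let $U_j:=W_{2^{-j}\nu}+\tilde\Pi_{(1-2^{-j})\nu}$, with independent summands. Then $U_0=W_\nu$, and $d_q(\tilde\Pi_\nu,U_J)\le Cq$ by (4.1). To compare $U_j$ with $U_{j-1}$ for $1\le j\le J$, it suffices to prove that
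$$d_q(W_\lambda+\tilde\Pi_\lambda,\ W_\lambda+W'_\lambda)\le CqJr\qquad\text{for }\lambda=2^{-j}\nu,\tag{4.2}$$
where $W'$ is an independent copy of $W$.

*Step 2: smoothing the jumps.* Put $\varepsilon_i:=(2^iq)^{-1/2}$. For $0\le i<J$, let $T_i$ be given by Lemma 4.1(i) for the measure $\varepsilon_i^2\lambda$, and let $T_J:=0$.

Let $H$ be the span of $\mathcal F$ in $L^2(\lambda)$, with norm $|\cdot|$. For $f\in H$, write $T_if(x)=\langle h_i(x),f\rangle$ with $h_i(x)\in H$. For $0\le i\le J$, we then have
$$|h_i|\le2\varepsilon_i\ \ \lambda\text{-a.e.},\qquad\int\langle h_i,y\rangle^2d\lambda\le4|y|^2\quad(y\in H),\tag{4.3}$$
$$\|f-T_if\|_{L^2(\lambda)}\le2r/\varepsilon_i,\qquad\|f-T_if\|_\infty\le2r\quad(f\in\mathcal F).\tag{4.4}$$
By (4.1) and (4.4), replacing $\tilde\Pi_\lambda(f)$ and $W'_\lambda(f)$ in (4.2) by $\tilde\Pi_\lambda(T_0f)$ and $W'_\lambda(T_0f)$ costs at most $Cqr$.

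Identify $y\in H$ with $(\langle y,f\rangle)_{f\in\mathcal F}$, so that $W_\lambda$ becomes a standard Gaussian vector $Z$ in $H$. It remains to bound $d_q(Y_0,Y_1)$, where
$$Y_u:=Z+\tilde\Pi_{u\lambda}(h_0)+W'_{(1-u)\lambda}(h_0),\qquad0\le u\le1 .$$

*Step 3: a velocity field.* Let $F\in C_c^\infty(H)$. The generators of the two Lévy processes and Taylor's formula give
$$\begin{aligned}\frac d{du}\operatorname EF(Y_u)&=\int\operatorname E\Big[F(Y_u+h_0)-F(Y_u)-DF(Y_u)[h_0]-\tfrac12D^2F(Y_u)[h_0,h_0]\Big]d\lambda\\&=\int_0^1\frac{(1-a)^2}2\int\operatorname E\,D^3F(Y_u+ah_0)[h_0,h_0,h_0]\,d\lambda\,da .\end{aligned}$$
Let $\mathcal P_i$ consist of the three pairs $(h_i,h_i)$, $(h_i,h_{i+1})$ and $(h_{i+1},h_{i+1})$. Since $h_J=0$, every symmetric trilinear form $\Phi$ satisfies
$$\Phi[h_0,h_0,h_0]=\sum_{i<J}\ \sum_{(v,w)\in\mathcal P_i}\Phi[h_i-h_{i+1},v,w].$$
Let $\mathcal E(y):=\exp(\langle Z,y\rangle-|y|^2/2)$. Shifting $Z$ shows that $\operatorname E\,DF(Y_u+y)=\operatorname E[DF(Y_u)\mathcal E(y)]$. Differentiating this identity twice in $y$, we obtain
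$$\frac d{du}\operatorname EF(Y_u)=\operatorname E\,DF(Y_u)[\mathbf V],\tag{4.5}$$
where
$$\mathbf V:=\int_0^1\frac{(1-a)^2}2\sum_{i<J}\ \sum_{(v,w)\in\mathcal P_i}\int(h_i-h_{i+1})\,D^2\mathcal E(ah_0)[v,w]\,d\lambda\,da .$$

*Step 4: the size of the velocity.* Let $I_l(\tau)$ be the multiple Wiener–Itô integral, with respect to $Z$, of the symmetrization of $\tau\in H^{\otimes l}$. By hypercontractivity (Janson, 1997, Theorem 5.10),
$$\|I_l(\tau)\|_q\le q^{l/2}\sqrt{l!}\,|\tau| .$$
From $\mathcal E(y)=\sum_lI_l(y^{\otimes l})/l!$ we get
$$D^2\mathcal E(y)[v,w]=\sum_{l\ge0}\frac1{l!}\,I_{l+2}(v\otimes w\otimes y^{\otimes l}).$$

Fix $f\in\mathcal F$, $i<J$ and $(v,w)\in\mathcal P_i$. By (4.4), the function $g:=\langle h_i-h_{i+1},f\rangle=T_if-T_{i+1}f$ has $L^2(\lambda)$-norm at most $5r/\varepsilon_i$.

For any function $\psi$ with values in a finite-dimensional Hilbert space,
$$\Big|\int v\otimes\psi\,d\lambda\Big|^2\le4\int|\psi|^2d\lambda .$$
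This is the adjoint form of the second bound in (4.3), applied to each coordinate of $\psi$. Taking $\psi=g\,w\otimes h_0^{\otimes l}$ yields
$$\Big|\int g\,v\otimes w\otimes h_0^{\otimes l}\,d\lambda\Big|\le2\cdot\frac{5r}{\varepsilon_i}\cdot2\varepsilon_i\cdot(2\varepsilon_0)^l=20r\Big(\frac2{\sqrt q}\Big)^l .$$
The scale $\varepsilon_i$ has cancelled. Consequently,
$$\|\langle\mathbf V,f\rangle\|_q\le3J\cdot20rq\sum_{l\ge0}\frac{2^l\sqrt{(l+2)!}}{l!}\le CqJr.\tag{4.6}$$

*Step 5: transport.* By (4.5), the laws of $Y_u$ solve the continuity equation with velocity $\mathbf v_u(y):=\operatorname E[\mathbf V\mid Y_u=y]$. We use the superposition principle (Ambrosio, Gigli and Savaré, 2008, Theorem 8.2.1). It states that a weakly continuous solution of the continuity equation, with velocity square-integrable in space and time, is the family of marginals of a random absolutely continuous path $\gamma$ with $\dot\gamma_u=\mathbf v_u(\gamma_u)$.

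The inequalities of Minkowski and Jensen now give
$$d_q(Y_0,Y_1)\le\Big\|\max_f|\langle\mathbf V,f\rangle|\Big\|_q .$$
Together with (4.1) and (4.6), this proves (4.2). ∎

To pass to the sample, we apply Proposition 4.2 in space and time and then remove the Poisson clock. This is done in Appendix B and gives the next result.

**Theorem 4.3.** *In the setting of Theorem 2.2, for every $n\ge1$ and $\delta\in(0,1)$, there is a coupling such that, with probability at least $1-\delta$,*
$$\max_{m\le n}\|S_m-G_m\|_{\mathcal A}\le C\,\bar\rho_n\log^4\frac{3+np}\delta .$$

The choice $\delta=1/2$ completes the proof of Theorem 2.2.

## 5. Comparison of distributions

Suppose that $a^{-1}\mu\le\mu'\le a\mu$ on $\mathbb A$. By Lemma 2.1, the values of $\bar\rho_n$ for $\mu$ and $\mu'$ are within a factor $a$ of each other. Hence, up to logarithms, *the best rate is unchanged when $\mu$ is multiplied by a density bounded away from zero and infinity on the rare region*, however irregular that density is.

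Other changes of distribution do alter the rate. The following bound, in the spirit of the $L^2$ method of discrepancy theory, helps to detect them.

**Lemma 5.1.** *Let $Q$ be a probability measure on the closure of $\mathcal A$ in $L^2(\mu)$, and let $c_1\ge c_2\ge\cdots$ be the eigenvalues of the operator $\int f\otimes f\,Q(df)$. Then*
$$\rho(t)^2\ge\frac t4\sum_{j>4t}c_j .$$

*Proof.* All norms are in $L^2(\mu)$. Let $(u_j)$ be orthonormal eigenfunctions and $T$ a $t\mu$-smoother. By (2.1), $\sum_j\|Tu_j\|^2\le t$, so at most $4t$ indices have $\|Tu_j\|\ge1/2$. The claim follows from
$$\int\|f-Tf\|^2Q(df)=\sum_jc_j\|u_j-Tu_j\|^2 .\qquad∎$$

For half-spaces, the exponent reflects the dimension of the distribution within the rare region. The lower bound below uses the Fourier argument familiar from Beck's work.

**Proposition 5.2.** *Let $\mathcal A$ consist of the traces on $\mathbb A$ of half-spaces with rational coefficients. Suppose that $\mu_{\mathbb A}$ is carried by the unit ball and that, for some $\alpha,a\ge1$ and all $s\in(0,1]$:*

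- *every open ball of radius $s$ centred in the support has $\mu_{\mathbb A}$-measure between $a^{-1}s^\alpha$ and $as^\alpha$;*
- *every slab of width $s$ has $\mu_{\mathbb A}$-measure at most $as$.*

*Then $\rho(t)\asymp(tp)^{1/2-1/(2\alpha)}$ for $tp\ge1$, with constants depending on $d$, $\alpha$ and $a$.*

*Proof.* Constants here may depend on $d$, $\alpha$ and $a$. By Lemma 2.1, we may assume that $p=1$ and that $t$ is large.

Choose $s$ with $a^{-1}(s/2)^\alpha=1/t$. The Voronoi cells of a maximal $s$-separated subset of the support have mass at least $1/t$ and, within the support, diameter at most $2s$. Averaging over these cells is a $t\mu$-smoother. Its error on a half-space is bounded by $1$ and vanishes off a slab of width $4s$. Thus $\rho(t)^2\le Ct^{1-1/\alpha}$.

For the lower bound, let $Q$ choose the normal direction uniformly and the offset uniformly in $[-1,1]$. Let $\varphi_s:=s^{-d}\varphi(\cdot/s)$, where $\varphi$ is a smooth probability density supported in the unit ball. If $\sigma=g\mu$ has total mass zero, then Plancherel's formula in the offset and the bound $|\hat\varphi(\xi)|^2\le C|\xi|^{-d-1}$ give
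$$\int\sigma(A)^2Q(dA)=c\int|\hat\sigma(\xi)|^2|\xi|^{-d-1}d\xi\ \ge\ cs^{d+1}\int(\sigma*\varphi_s)^2dx .$$
For small $s$, take $k\asymp s^{-\alpha}$ balls $B_i$ of radius $s$, with centres in the support at least $5s$ apart. For $g=\sum g_i\mathbf 1_{B_i}$, the convolutions of the pieces have disjoint supports. The right side is then at least
$$cs^{1+2\alpha}\sum g_i^2\ge cs^{1+\alpha}\int g^2d\mu .$$
The mean-zero functions of this form span a space of dimension $k-1$, so $c_j\ge cj^{-1-1/\alpha}$ by the min–max principle. Lemma 5.1 concludes the proof. ∎

By Theorems 2.2 and 3.1, both $1+\Delta_n$ and $1+\Delta'_n$ are then of order $(np)^{1/2-1/(2\alpha)}$ for $np\ge1$, up to logarithms. The number $\alpha$ need not be an integer. For $d\ge3$, a spherically symmetric law whose radius follows a self-similar Cantor measure of dimension $\beta$ in $[1/2,1]$ has $\alpha=d-1+\beta$.

In these examples the rate agrees with what discrepancy arguments suggest. This is not so in general. Recall that the *discrepancy* of a sample is
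$$\min_{\chi\in\{-1,1\}^m}\ \sup_{A\in\mathcal A}\Big|\sum_{i\le m}\chi_i\mathbf 1_A(X_i)\Big|,$$
and that its *hereditary discrepancy* is the largest discrepancy of a subsample.

Take a projective plane of prime order $\kappa$. It has $M=\kappa^2+\kappa+1$ points and as many lines. For each line $\ell$, add a private point $z_\ell$, and put $A_\ell:=\ell\cup\{z_\ell\}$. Two of these sets share only one point, so $V\le2$. Spread a mass $\eta\in(0,1/\kappa]$ uniformly over the plane, and the remaining mass uniformly over the private points. Each event is then the union of a rare part and a private part, whose fluctuations may mask those of the rare part.

**Proposition 5.3.** *In this example, $\bar\rho_n\asymp1+\kappa\sqrt\eta$ for all $n\ge\kappa^3$, with absolute constants.*

*Proof.* At a private point, set $Tf(z):=f(z)$ if $t\ge2M$. At a point $x$ of the plane, set $Tf(x):=\sum_{\ell\ni x}f(z_\ell)$ if $t\ge2M(\kappa+1)$. In the remaining cases, set $Tf:=0$ at the point concerned. This defines a $t\mu$-smoother, and both formulas reproduce every $\mathbf 1_{A_\ell}$ exactly. Hence $\rho(t)^2\le2+2\eta(\kappa+1)^2$ for all $t$.

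Conversely, fix $x$ in the plane and put
$$\theta_\ell:=\mathbf 1\{x\in\ell\}-\frac{\kappa+1}M,\qquad f_x:=\sum_\ell\theta_\ell\mathbf 1_{A_\ell},\qquad v:=\sum_\ell\theta_\ell^2=\kappa-\frac\kappa M .$$
Since $\sum_\ell\theta_\ell=0$ and two lines meet in one point,
$$f_x(x)=v,\qquad\int f_x^2\,d\mu=\frac{(\eta\kappa+1-\eta)v}M\le\frac{2v}M .$$
Let $t:=Mv/8\le\kappa^3$, let $T$ be a $t\mu$-smoother, and put $e_\ell:=\mathbf 1_{A_\ell}-T\mathbf 1_{A_\ell}$. Then $|Tf_x(x)|\le v/2$, so $\sum_\ell\theta_\ell e_\ell(x)\ge v/2$. By the Cauchy–Schwarz inequality, $\sum_\ell e_\ell(x)^2\ge v/4$. Integrating over the plane and averaging over $\ell$ gives $\rho(t)^2\ge t\eta v/(4M)\ge\eta\kappa^2/128$. ∎

Two choices of $\eta$ separate the coupling error from discrepancy, in opposite directions, as $\kappa\to\infty$.

- **Small discrepancy, poor approximation.** Let $\eta=1/\kappa$ and $n=\kappa^3$. Theorem 2.2 gives $1+\Delta_n\ge cn^{1/6}/\sqrt{\log n}$. Yet, with probability tending to one, the discrepancy is $O(\log n)$ at every sample size $m\le n$. To see this, put $s:=m/M$ and use Bernstein's inequality with a union bound over $m$ and $\ell$. If $s\le C\log\kappa$, every set contains $O(\log\kappa)$ observations. Otherwise, for $C$ large, random signs on the observations in the plane give line sums of size at most $s/4$. Each private point carries at least $s/4$ observations, whose signs can be chosen to cancel that sum to within $1$.

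- **Large hereditary discrepancy, good approximation.** Let $\eta=\kappa^{-2}$ and $n=\kappa^5$. Theorem 2.2 gives $\Delta_n\le C\log^4n$. Yet, with probability tending to one, the sample contains the whole plane. Any choice of signs $\chi$ on the plane satisfies $\sum_\ell\chi(\ell)^2\ge\kappa M$, so the hereditary discrepancy is at least $\sqrt\kappa=n^{1/10}$.

**Remark 5.4 (The VC assumption is needed).** For $8n$ independent events of probability $1/2$, Lemma 5.1 with $Q$ uniform gives $\rho(n)^2\ge n/32$. The Komlós–Major–Tusnády coupling of partial sums, applied to each event separately, gives $\Delta_n=O(\log n)$. The lower bound in Theorem 2.2 therefore cannot hold with a constant independent of $V$.

## Appendix A. Proof of Lemma 4.1

(i) Let $T_0$ be a $\lambda$-smoother with error at most $r$ on $\mathcal F$. By (2.1), it is a Hilbert–Schmidt operator on $L^2(\lambda)$. Its singular value decomposition $T_0v_j=s_ju_j$ satisfies $\sum_js_j^2u_j^2\le1$ almost everywhere.

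Let $P$ be the orthogonal projection onto the span of $\{u_j:s_j>1\}$. By the Cauchy–Schwarz inequality, both $P$ and $(I-P)T_0$ are $\lambda$-smoothers. Both are also contractions of $L^2(\lambda)$. Put $T:=P+(I-P)T_0$. Then
$$f-Tf=(I-P)(f-T_0f).$$
For $f\in\mathcal F$, this has $L^2$-norm at most $r$. Its $L^\infty$-norm is at most $\|f-T_0f\|_\infty+\|f-T_0f\|_{L^2(\lambda)}\le2r$.

(ii) Take $r>\varrho(\mathcal F,\lambda)$ and $T$ as in (i). Let $u$ be the unit vector of $L^2(\lambda)$ in the direction of $g-Tg$, with $u:=0$ if $g=Tg$. The set $B:=\{|u|>1\}$ has $\lambda(B)\le1$. Define
$$T'f:=\mathbf 1_{B^c}\big(Tf+\langle f-Tf,u\rangle u\big).$$
Its norm from $L^2(\lambda)$ to $L^\infty(\lambda)$ is at most $2+3=5$, so it is a $25\lambda$-smoother. Moreover,
$$f-T'f=\mathbf 1_Bf+\mathbf 1_{B^c}\big(f-Tf-\langle f-Tf,u\rangle u\big).$$
The second term vanishes for $f=g$. For all $f\in\mathcal F\cup\{g\}$ we get $\|f-T'f\|_\lambda\le4r$, and hence $\|f-T'f\|_{25\lambda}\le20r$. ∎

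## Appendix B. Proof of Theorem 4.3

In this appendix, $L:=\log((3+np)/\delta)$ and $\ell:=\lceil900L/p\rceil$. Call an event *likely* if its probability is at least $1-C\delta$. We intersect a bounded number of likely events, and replace $\delta$ by $\delta/C$ at the end.

Suppose first that $n<\ell$. Then $np\le CL$, and it is likely that at most $CL$ observations fall in $\mathbb A$. In that case $\max_{m\le n}\|S_m\|_{\mathcal A}\le CL$. The same bound is likely for $G$, by Dudley's entropy bound with (2.2), Gaussian concentration and Lévy's maximal inequality. So any coupling will do, and from now on $n\ge\ell$.

**Step 1: reduction to a finite class.** Take $\mathcal A_0$ and $\pi$ from (2.2) with $\varepsilon=1/(np)$. Then $\log|\mathcal A_0|\le CL$ and $\mu(A\triangle\pi A)\le1/n$. For $m\le n$,
$$|S_m(A)-S_m(\pi A)|\le n\mu_n(A\triangle\pi A)+1 .$$
It is likely that the number $K$ of observations in $\mathbb A$ is at most $Cnp$. Given $K$, these observations are independent with law $\mu_{\mathbb A}$.

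Apply the VC inequality for relative deviations (Anthony and Shawe-Taylor, 1993; see Lhaut et al., 2022, Appendix B) to the symmetric differences, together with Sauer's lemma. With conditional probability at least $1-\delta$, for all $A\in\mathcal A$,
$$n\mu_n(A\triangle\pi A)\le2K\mu_{\mathbb A}(A\triangle\pi A)+4\log\frac{4(2K+1)^{2V}}\delta\le CL .$$

The Gaussian variables $G_n(A)-G_n(\pi A)$ have variance at most $1$. By (2.2) and Dudley's bound, the supremum of their absolute values has mean at most $C\sqrt L$. Gaussian concentration and Lévy's inequality make it likely that $|G_m(A)-G_m(\pi A)|\le CL$ for all $m\le n$ and $A\in\mathcal A$. It therefore suffices to construct the coupling on $\mathcal A_0$.

**Step 2: smoothers in space and time.** Choose $k$ such that $n':=2^k\ell\in[2n,4n)$. Then $2^k\le4np$. The *grid* is $\{0,\ell,\ldots,n'\}$. Let $\nu$ be the product of $\mu$ and Lebesgue measure on $[0,n']$. Let $\mathcal F_0$ consist of $\mathcal A_0$ and the constant function $\sqrt p$, and put
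$$\mathcal F:=\{f\otimes\mathbf 1_{[0,u]}:\ f\in\mathcal F_0,\ u\text{ in the grid}\}.$$
By Lemma 4.1(ii), $\varrho(\mathcal F_0,t\mu)<r:=21\bar\rho_n$ for all $t\le4n$. We claim that
$$\varrho(\mathcal F,s\nu)\le\sqrt2\,(k+1)r\qquad(0<s\le1).\tag{B.1}$$

For $0\le j\le k$, let $E_j$ average in time over the dyadic intervals of length $w_j:=2^{-j}n'$. Put $P_0:=E_0$ and $P_j:=E_j-E_{j-1}$. These are mutually orthogonal projections. Let $t_j:=sw_j/(k+1)$, and let $T_j$ be a $t_j\mu$-smoother with error at most $r$ on $\mathcal F_0$. Define $T:=\sum_jT_j\otimes P_j$.

Functions in the range of $P_j$ are constant on intervals of length $w_j$. Hence, for $F\in L^2(\nu)$,
$$|TF|\le\sum_j\sqrt{t_j/w_j}\;\|(I\otimes P_j)F\|_{L^2(\nu)}\le\sqrt s\,\|F\|_{L^2(\nu)} ,$$
so $T$ is an $s\nu$-smoother.

Its error on $f\otimes\mathbf 1_{[0,u]}$ is the orthogonal sum $\sum_j(f-T_jf)\otimes P_j\mathbf 1_{[0,u]}$. Each $P_j\mathbf 1_{[0,u]}$ is bounded by $1$ and supported in an interval of length at most $2w_j$. The error is thus bounded by $(k+1)r$, and its squared $L^2(s\nu)$-norm is at most $s\sum_j2w_jr^2/t_j=2(k+1)^2r^2$. This proves (B.1).

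**Step 3: the Poisson coupling.** Realize the sample as the marks, in order of arrival, of a unit-rate Poisson process $N$. For a white noise $W$ with intensity $\nu$, put
$$B(u):=W(\mathbb R^d\times[0,u]),\qquad G'(u,A):=W(A\times[0,u])-\mu(A)B(u).$$
Then $B$ is a Brownian motion, and $G'$ is a Kiefer process independent of $B$.

The members of $\mathcal F$ satisfy $\int f^2d\nu\le4np$, and $\log|\mathcal F|\le CL$. Apply Proposition 4.2 with (B.1), with $J\le CL$ and with $q$ a sufficiently large multiple of $L$. By Markov's inequality, we obtain a coupling under which it is likely that
$$\|S_{N(u)}-G'(u,\cdot)\|_{\mathcal A_0}\le2R,\qquad|N(u)-u-B(u)|\le R/\sqrt p\tag{B.2}$$
for all $u$ in the grid, where $R:=CL^4\bar\rho_n\ge L^2$.

**Step 4: changing the Gaussian clock.** Put $\theta(u):=u+B(u)$. For a dyadic interval $I\subseteq[0,n']$ of length $|I|\ge\ell$, write $B(I)$, $\theta(I)$ and $G'(I)$ for the increments over $I$. It is likely that
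$$|B(I)|\le3\sqrt{L|I|}\le|I|/10\qquad\text{for all such }I.\tag{B.3}$$
We condition on $B$. If (B.3) fails, put $G:=G'$. Otherwise, we rebuild $G'$ on the clock $\theta$ from its Haar coefficients.

Let $I^-$ and $I^+$ be the halves of $I$. The vectors
$$Z_0:=\frac{G'(n',\cdot)}{\sqrt{n'}},\qquad Z_I:=\frac{G'(I^-)-G'(I^+)}{\sqrt{|I|}}\quad(|I|\ge2\ell)$$
are independent copies of $G'(1,\cdot)$. With $a_I:=\theta(I^-)/\theta(I)$, define $\hat G([0,n']):=\sqrt{\theta(n')}\,Z_0$ and, recursively,
$$\hat G(I^-):=a_I\hat G(I)+\sqrt{a_I(1-a_I)\theta(I)}\,Z_I,\qquad\hat G(I^+):=\hat G(I)-\hat G(I^-).$$
This is Lévy's midpoint construction on the clock $\theta$. Hence there is a process $G$, which given $B$ is a Kiefer process, such that $G(\theta(u),\cdot)=\hat G([0,u])$ on the grid. As its conditional law does not depend on $B$, it is a Kiefer process unconditionally.

By (B.3), we have $a_I\in[0.45,0.55]$ and
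$$|a_I-\tfrac12|\le C\sqrt{L/|I|},\qquad\Big|\sqrt{a_I(1-a_I)\theta(I)}-\tfrac12\sqrt{|I|}\Big|\le C\sqrt L .$$
Fix $A\in\mathcal A_0$, and let $\sigma(I)$ be the conditional standard deviation of the $A$-coordinate of $\hat G(I)-G'(I)$. Comparing the recursion with $G'(I^\mp)=\frac12G'(I)\pm\frac12\sqrt{|I|}\,Z_I$ gives
$$\sigma([0,n'])\le C\sqrt{pL},\qquad\sigma(I^\pm)\le0.55\,\sigma(I)+C\sqrt{pL}.$$
So $\sigma(I)\le C\sqrt{pL}$ for all $I$. Each $[0,u]$ with $u$ in the grid is a union of at most $k+1$ dyadic intervals. By a Gaussian union bound, it is likely that
$$\|G(\theta(u),\cdot)-G'(u,\cdot)\|_{\mathcal A_0}\le CL^2\qquad\text{for all }u\text{ in the grid}.\tag{B.4}$$

**Step 5: conclusion.** Put $w:=2\ell+R/\sqrt p$. By Chernoff bounds, the reflection principle and union bounds, the following events are likely:

- $N(n')>n$, and $N(u+\ell)-N(u)\le2\ell$ for all grid points $u<n'$;
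- any $2\ell$ consecutive observations among the first $n$ include at most $CL$ in $\mathbb A$;
- $\|G(v,\cdot)-G(v',\cdot)\|_{\mathcal A_0}\le C\sqrt{pwL}\le CR$ whenever $v,v'\in[0,2n']$ and $|v-v'|\le w$.

For the last two events, it suffices to consider consecutive blocks of lengths $\ell$ and $w$. There are at most $Cnp$ of these, so only $\log(np)$ enters.

Now let $m\le n$, and choose a grid point $u$ with $N(u)\le m<N(u+\ell)$. Then $\|S_m-S_{N(u)}\|_{\mathcal A_0}\le CL$, and $|m-\theta(u)|\le w$ by (B.2). We pass from $S_m$ to $G_m$ through $S_{N(u)}$, $G'(u,\cdot)$ and $G(\theta(u),\cdot)$. By (B.2) and (B.4),
$$\|S_m-G_m\|_{\mathcal A_0}\le CL+2R+CL^2+CR\le CL^4\bar\rho_n .$$
Together with Step 1, this proves the theorem. ∎
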